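# A SHORT PROOF OF THE LIMIT THEOREMS FOR RANDOM-DESIGN REGRESSION WITH DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Mielniczuk and Wu (2004) found an asymptotic representation and the limit laws of the Nadaraya–Watson estimate when the predictors and the latent variables behind the errors are linear processes with short or long memory. We give a shorter, self-contained proof in which one variance inequality is applied three times. We keep their moment and Taylor-type conditions on the error function and ask less of the innovation density. Their Taylor-type condition on the predictor densities is reduced to twice differentiability of the design density at the points of estimation. The original statements need repair in two places. For i.i.d. predictors a Lindeberg condition must be added, as a counterexample shows, and the case of equal memory exponents needs two small corrections.

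*Key words and phrases.* Kernel regression, linear process, long memory, martingale projections, smoothing dichotomy.

## 1. Introduction

Suppose that we observe $(Y_1,X_1),\dots,(Y_n,X_n)$ from the model

$$Y_t=g(X_t)+G(Z_t,X_t),\qquad Z_t=\sum_{i\ge0}a_i\varepsilon_{t-i},\qquad X_t=\sum_{i\ge0}c_i\eta_{t-i}.\tag{1}$$

Here $\mathbb E|Y_t|<\infty$ and $\mathbb E(G(Z_t,X_t)\mid X_t)=0$. The pairs $(\varepsilon_i,\eta_i)$ are i.i.d. with mean zero and finite variance, and their two coordinates may be dependent. The coefficients are square summable, with $a_0=c_0=1$. We want the limit law of the kernel estimate of $g$ at finitely many points.

Errors of this form go back to Cheng and Robinson (1994). Csörgő and Mielniczuk (1999, 2000) treated independent or weakly dependent predictors that are independent of $(Z_t)$. They found that long memory affects the limit only when the bandwidth is large. Mielniczuk and Wu (2004), cited below as MW, extended this dichotomy to model (1). Later results of Guo and Koul (2008) and Kulik and Lorek (2011) on long-memory designs assume Gaussian predictors. We know of no other proof in the generality of MW.

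MW write the error of the estimate as a martingale $M_n$, plus a sum of conditional means $N_n$, plus a term $P_n$ involving $g$. They treat $N_n$ by projections and a coupling. They split $P_n$ into three further parts, which require a second coupling, a reduction principle for a conditional density and its derivative, and the expansion of the density estimate from Wu and Mielniczuk (2002). Kulik and Lorek (2011) use the same split with Hermite expansions.

We keep the first decomposition and shorten what follows by four observations.

- A projection annihilates functions of the past, so no coupling is needed. This gives one inequality (Lemma 2) that handles $N_n$, $P_n$ and the density estimate.
- $P_n$ need not be split. Its summand acts on smooth functions like $b^2$ times a first-order differential operator, where $b$ is the bandwidth, and Lemma 2 applies to it directly.
- The smoothness needed for this is automatic when infinitely many $c_i$ are nonzero (Lemma 1). Otherwise the terms to be estimated vanish.
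- When the memory exponents are equal and the coefficient sequences are asymptotically proportional, no separate covariance calculation is needed.

The underlying tools are known. The martingale decomposition is that of Wu and Mielniczuk (2002) and MW. Bounding a variance through projections goes back to Hannan (1973), and was developed for long memory by Ho and Hsing (1996, 1997) and Wu (2003); Lemma 2 of MW is a version of it. Obtaining smooth densities from slow decay of a characteristic function is a device of Giraitis, Koul and Surgailis (1996).

Under the conditions of Section 2 we prove Proposition 1 and Theorems 1–3 of MW, with two exceptions where their statements fail as written. For i.i.d. predictors we add a Lindeberg condition, and Section 3.1 shows that some addition is unavoidable. For equal memory exponents we correct one hypothesis and one constant in Section 3.2. Section 4 proves the auxiliary lemmas and uses no result of MW. References to their statements follow the numbering of their preprint.

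## 2. Definitions and assumptions

Put $\xi_i=(\varepsilon_i,\eta_i)$, $\mathcal A_i=\operatorname{diag}(a_i,c_i)$ and $|\mathcal A_i|^2=a_i^2+c_i^2$. Let $W_t=(Z_t,X_t)$, with sample mean $\bar W_n=(\bar Z_n,\bar X_n)$. Let $\mathbb E_k$ denote conditional expectation given $\mathcal F_k=\sigma(\xi_i:i\le k)$, and set $W_{t,k}=(Z_{t,k},X_{t,k})=\mathbb E_kW_t$. Thus

$$W_{j,0}=W_{j,-1}+\mathcal A_j\xi_0 .$$

For $j\ge1$, let $f_j$ and $p_j$ be the densities of $W_j-W_{j,0}$ and $X_j-X_{j,0}$. In particular, $f_1$ is the density of $\xi_0$. The densities of $W_0$ and $X_0$ are $f_\infty$ and $f=p_\infty$. We write $\|\cdot\|$ for the $\mathcal L^2$-norm and $C$ for constants independent of $n$, $j$ and $y$.

The kernel $K$ is a bounded symmetric probability density supported on $[-1,1]$, and $\mu_2=\int u^2K(u)\,du$. The bandwidths $b=b_n$ satisfy $b\to0$ and $s_n:=(nb)^{-1/2}\to0$. With $K_b(u)=b^{-1}K(u/b)$, define

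$$\hat f_n(x)=\frac1n\sum_{t=1}^nK_b(x-X_t),\quad 
\hat g_n(x)=\frac{\sum_{t=1}^nK_b(x-X_t)Y_t}{n\hat f_n(x)},\quad 
g_n(x)=\frac{\mathbb EK_b(x-X_0)g(X_0)}{\mathbb EK_b(x-X_0)}.$$

Let $J_t(x)=G(W_t)K_b(x-X_t)$ and $\psi(y)=(g(y)-g_n(x))K_b(x-y)$. Then

$$\hat f_n(x)\big(\hat g_n(x)-g_n(x)\big)=M_n(x)+N_n(x)+P_n(x),\tag{2}$$

where

$$M_n=\frac1n\sum_{t=1}^n(J_t-\mathbb E_{t-1}J_t),\qquad N_n=\frac1n\sum_{t=1}^n\mathbb E_{t-1}J_t,\qquad P_n=\frac1n\sum_{t=1}^n\psi(X_t).$$

Variances will be measured by one seminorm. For a sequence $u=(u_j)_{j\ge0}$, extended by zero to $j<0$, put

$$[u]_n^2=\sum_{k\le n}\Big(\sum_{t=1}^nu_{t-k}\Big)^2 .$$

This seminorm is monotone on nonnegative sequences. The standard deviations of $n\bar Z_n$ and $n\bar X_n$ are $\sigma_{n,Z}=\|\varepsilon_0\|[a]_n$ and $\sigma_{n,X}=\|\eta_0\|[c]_n$. Since $[u]_n$ is the $\ell^2$-norm of the convolution of $u$ with a block of $n$ ones, Young's inequality gives, for every $k$,

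$$[u]_n\le\sqrt n\sum_{j<k}|u_j|+n\Big(\sum_{j\ge k}u_j^2\Big)^{1/2}.\tag{3}$$

So $[u]_n=O(\sqrt n)$ for summable $u$, and $[u]_n=o(n)$ for square summable $u$. Separating finitely many terms also shows that, for every $\epsilon>0$,

$$u_j=o(|w_j|)\quad\text{implies}\quad[u]_n\le\epsilon\,[\,|w|\,]_n+C_\epsilon\sqrt n.\tag{4}$$

The conditions involve the functions

$$B_t(y)=\int G^2(z,y)f_1\big((z,y)-W_{t,t-1}\big)dz,\qquad \Gamma_j(y,w)=\int G(z,y)f_j\big((z,y)-w\big)dz,$$

$$\Gamma_j'(y,w)=-\int G(z,y)\nabla f_j\big((z,y)-w\big)dz,\qquad I(y)=(I_1(y),I_2(y))=-\int G(z,y)\nabla f_\infty(z,y)\,dz.$$

They are stated for a point $x$ and some neighbourhood $U$ of it.

$\mathcal H_1$: $f_1$ is continuously differentiable and has a bounded gradient.

$\mathcal H_2$: $\mathbb E|B_0(y)-B_0(x)|\to0$ as $y\to x$.

$\mathcal H_3$: $\mathbb E\bar G^2(Z_0)<\infty$, where $\bar G(z)=\sup_{y\in U}|G(z,y)|$.

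$\mathcal H_4$: For all sufficiently large $j$ and all $y\in U$,

$$\|\Gamma_j'(y,\zeta)-\Gamma_j'(y,0)\|\le C\|\zeta\|\qquad\text{for }\zeta=W_{j,0}\text{ and }\zeta=W_{j,-1},\tag{5}$$

$$\|\Gamma_j(y,W_{j,0})-\Gamma_j(y,W_{j,-1})-\Gamma_j'(y,W_{j,-1})\cdot\mathcal A_j\xi_0\|\le C|\mathcal A_j|^2.\tag{6}$$

The integrals in (5) converge absolutely with respect to $dz\,d\mathbb P$, and $I$ is bounded on $U$.

$\mathcal H_5$: $f$ and $g$ are twice differentiable at $x$, and $f(x)>0$.

$\mathcal H_6$: Either $c_i\ne0$ for some $i\ge1$, or for every $\epsilon>0$

$$b^{-1}\,\mathbb E\big[G^2(W_0);\ |X_0-x|\le b,\ |G(W_0)|>\epsilon\sqrt{nb}\,\big]\to0.\tag{7}$$

We compare these with conditions $\mathcal C_1$–$\mathcal C_7$ of MW. Condition $\mathcal H_1$ is weaker than $\mathcal C_1$. Conditions $\mathcal H_2$, $\mathcal H_3$ and (5)–(6) are $\mathcal C_2$, $\mathcal C_3$ and $\mathcal C_4$, with $j=t-1$. The last sentence of $\mathcal H_4$ records what MW use tacitly when they interchange integrals and bound their linear term. Boundedness of $I$ near $x$ follows from the hypotheses of their long-memory theorems, and the remark after Lemma 4 removes it from the short-memory theorem.

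Condition $\mathcal H_5$ is also implied by their assumptions. If infinitely many $c_i$ are nonzero, $f$ is smooth by Lemma 1. Otherwise $f=p_j$ for large $j$, and $p_j''$ occurs in $\mathcal C_6$. We make no other use of $\mathcal C_6$, and we do not assume $\mathcal C_7$.

Finally, $\mathcal H_6$ is a restriction only for i.i.d. predictors. Even then it follows from $\mathcal H_1$ and $\mathcal H_3$ if $\varepsilon_0$ and $\eta_0$ are independent.

## 3. Results

Fix distinct points $x_1,\dots,x_l$, and let $\mathcal N_1,\dots,\mathcal N_l$ be independent standard normal variables. Define

$$\sigma^2(x)=\mathbb EB_0(x)\int K^2,\qquad C_B=\mu_2\Big(\frac{g'f'}f+\frac{g''}2\Big),\qquad C_1=\mu_2g'\Big(\frac{f'^2}f-f''\Big).$$

Note that $\mathbb EB_0(x)=\int G^2(z,x)f_\infty(z,x)\,dz$. Put $\bar\sigma_n=[\,|c|\,]_n$ and

$$A_j=\sum_{i\ge j}|\mathcal A_i|^2,\quad\theta_j=|\mathcal A_j|\sqrt{A_j},\quad\Theta_n=\sum_{j<n}\theta_j,\quad\Xi_n^2=n\Theta_n^2+\sum_{i\ge1}(\Theta_{n+i}-\Theta_i)^2.$$

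Because $[\theta]_n^2=\sum_{k=1}^n\Theta_k^2+\sum_{i\ge1}(\Theta_{n+i}-\Theta_i)^2$, we have

$$\max(\sqrt n,[\theta]_n)\le\Xi_n\le[\theta]_n+\sqrt n\,\Theta_n.\tag{8}$$

**Proposition 1.** *Assume $\mathcal H_1$–$\mathcal H_6$ at each $x_k$. Then*

$$s_n^{-1}\big(M_n(x_k)\big)_{k\le l}\Longrightarrow\big(\sigma(x_k)\mathcal N_k\big)_{k\le l}.\tag{9}$$

*At each of these points $x$, $\hat f_n(x)\to f(x)$ in probability, and*

$$g_n(x)-g(x)=C_B(x)b^2+o(b^2),\tag{10}$$

$$N_n(x)=(K_b\star I)(x)\cdot\bar W_n+O_P(\Xi_n/n),\tag{11}$$

$$P_n(x)=C_1(x)b^2\bar X_n+o_P\big(s_n+b^2\bar\sigma_n/n\big).\tag{12}$$

*If $|\mathcal A_j|=O(j^{-\beta}L(j))$ with $\beta>1/2$ and $L$ slowly varying, then*

$$\Xi_n=O\Big(\sqrt n\sum_{j=1}^nj^{1/2-2\beta}L^2(j)+n^{2-2\beta}L^2(n)\Big).\tag{13}$$

Together with (2), this gives the representation in Proposition 1 of MW. They write $n^{-1}\sum W_{t,t-1}$ in place of $\bar W_n$; the difference is $O_P(n^{-1/2})$ and is absorbed in the error terms.

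Their condition $\mathcal C_7$ serves only to rewrite $\bar\sigma_n$. Under its first alternative, $\sum|c_j|<\infty$, we have $\bar\sigma_n=O(\sqrt n)$ and hence $P_n=o_P(s_n)$. Its second alternative requires $|c_i+\dots+c_j|\ge\tau(|c_i|+\dots+|c_j|)$ for some $\tau>0$ and all $j\ge i\ge i_0$. Separating the first $i_0$ terms then gives $\bar\sigma_n\le\tau^{-1}[c]_n+O(\sqrt n)$, so the error in (12) is $o_P(s_n+b^2\sigma_{n,X}/n)$.

### 3.1 Short-range dependent sequences

**Theorem 1.** *Assume $\mathcal H_1$–$\mathcal H_6$ at each $x_k$. If $\sum|\mathcal A_j|<\infty$ and $b^2/s_n\to\nu\in[0,\infty)$, then*

$$\sqrt{nb}\,\big(\hat g_n(x_k)-g(x_k)\big)_{k\le l}\Longrightarrow\Big(\frac{\sigma(x_k)}{f(x_k)}\mathcal N_k+\nu C_B(x_k)\Big)_{k\le l}.$$

Indeed, by (3) and (8), the quantities $\Xi_n$, $\bar\sigma_n$ and $n\|\bar W_n\|$ are all $O(\sqrt n)$. Hence $N_n+P_n=o_P(s_n)$, and the theorem follows from (2), (9) and (10).

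In verifying Lindeberg's condition, MW lose a factor $1/b$ in the last display of the proof of their Lemma 3. Our Lemma 3 closes this gap whenever the predictors are dependent. For i.i.d. predictors it cannot be closed.

**Example.** Let $a_i=c_i=0$ for $i\ge1$, $g=0$ and $x=0$. Take a smooth even density $\phi$ that vanishes outside $(-2,2)$ and is a positive constant on $[-1,1]$. With probabilities $\alpha_k$ proportional to $2^{-k^2}$, put

$$f_1(z,y)=\sum_{k\ge0}\alpha_k\,\tfrac12\phi(|z|-4k-2)\,2^k\phi(2^ky).$$

This density and its marginals have bounded derivatives of every order. For $k\ge0$ define

$$G(z,y)=\frac{\operatorname{sgn}z}{(\alpha_k2^k\phi(0))^{1/2}}\qquad\text{if }4k<|z|<4k+4,\quad2^{-k-1}<|y|\le2^{-k}.$$

Set $G(z,0)=G(z,1)$, and $G=0$ elsewhere.

By symmetry $\mathbb E(G(W_0)\mid X_0)=0$. Moreover $B_0(y)=1$ for $|y|\le1$, and $\mathbb E\bar G^2(Z_0)\le\sum_k2^{-k}/\phi(0)<\infty$. The differences in $\mathcal C_4$ and $\mathcal C_6$ vanish, and $I=0$. Thus $\mathcal C_1$–$\mathcal C_7$ and $\mathcal H_1$–$\mathcal H_5$ hold, with $\sigma^2(0)>0$. However,

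$$\mathbb P\big(G(W_0)\ne0,\ |X_0|\le b\big)\le\sum_{k:\,2^{-k-1}<b}\alpha_k=o(b^5).$$

For $b=n^{-1/5}$ we therefore have $\hat g_n(0)=0$ with probability tending to one, and the conclusion of Theorem 1 fails.

### 3.2 Long-range dependent sequences

Now suppose that, for $j\ge1$,

$$a_j=L_Z(j)j^{-\beta_Z},\qquad c_j=L_X(j)j^{-\beta_X},\qquad\tfrac12<\beta_Z,\beta_X<1,\tag{14}$$

where $L_Z$ and $L_X$ are slowly varying and eventually of constant sign. Then $\mathcal H_6$ holds automatically. We also have

$$\sigma_{n,Z}=n^{3/2-\beta_Z+o(1)},\qquad\sigma_{n,X}=n^{3/2-\beta_X+o(1)}.\tag{15}$$

The upper bounds follow from (3) with $k=n$, and the lower bounds from $[u]_n^2\ge\sum_{k<n}(u_0+\dots+u_k)^2$.

For $i=1,2$ we assume one of two alternatives:

- $l_i=0$, and $I_i$ is continuous at every $x_k$. Then put $\lambda_i=I_i$.
- $l_i=2$, and $I_i$ vanishes and is twice differentiable at every $x_k$. Then put $\lambda_1=\mu_2I_1''/2$ if $i=1$, and $\lambda_2=\mu_2I_2''/2+C_1$ if $i=2$.

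The competing rates are $s_n$, $r_Z=b^{l_1}\sigma_{n,Z}/n$ and $r_X=b^{l_2}\sigma_{n,X}/n$. Let $r_n=s_n+r_Z+r_X$ and $\beta=\min(\beta_Z,\beta_X)$.

**Theorem 2.** *Assume $\mathcal H_1$–$\mathcal H_5$ at each $x_k$, (14), and one of the alternatives above for each $i$. Assume also that*

$$n^{1-2\beta+\epsilon}=O(r_n)\quad\text{for some }\epsilon>0.\tag{16}$$

*Then $r_n^{-1}\big(\hat g_n(x_k)-g_n(x_k)\big)_{k\le l}\Longrightarrow\big(\zeta_k/f(x_k)\big)_{k\le l}$ in each of the following cases.*

*(a) If $r_n\sim s_n$, then $\zeta_k=\sigma(x_k)\mathcal N_k$.*

*(b) If $r_n\sim r_Z$, then $\zeta_k=\lambda_1(x_k)\mathcal N_1$.*

*(c) If $r_n\sim r_X$, then $\zeta_k=\lambda_2(x_k)\mathcal N_1$.*

*(d) Let $l_1=l_2$, $\beta_Z=\beta_X$, $L_X/L_Z\to A\in\mathbb R$ and $s_n=o(r_Z)$. Put $A'=A\|\eta_0\|/\|\varepsilon_0\|$. Then $r_n\sim(1+|A'|)r_Z$ and*

$$\zeta_k=\frac{\lambda_1(x_k)\mathcal N_1^0+A'\lambda_2(x_k)\mathcal N_2^0}{1+|A'|},$$

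*where $(\mathcal N_1^0,\mathcal N_2^0)$ is standard bivariate normal with correlation $\operatorname{Corr}(\varepsilon_0,\eta_0)$.*

*If in addition $b^2/r_n\to\nu\in[0,\infty)$, then $g_n$ may be replaced by $g$, and the $k$th coordinate of the limit increases by $\nu C_B(x_k)$.*

The table shows how Theorems 2 and 3 of MW are obtained. In its last two rows, as in MW, $b=n^{-\gamma}\bar L(n)$ with $\gamma>0$ and $\bar L$ slowly varying.

| Statement in MW | $(l_1,l_2)$ | Hypothesis | Larger of $r_Z,r_X$ |
|---|---|---|---|
| Theorem 2(a) | $(0,0)$ | $\beta_Z<\beta_X$ | $r_Z$ |
| Theorem 2(b) | $(0,0)$ | $\beta_X<\beta_Z$ | $r_X$ |
| Theorem 3(a) | $(0,2)$ | $\beta_Z<\min(\beta_X+2\gamma,\ 2\beta_X-\frac12)$ | $r_Z$ |
| Theorem 3(b), formula (22) | $(0,2)$ | $\beta_X+2\gamma<\min(\beta_Z,\ 2\beta_X-\frac12)$ | $r_X$ |

By (15), in each row the larger rate exceeds both the smaller rate and $n^{1-2\beta}$ by a positive power of $n$. So (16) holds. Case (a) applies if the larger rate is $o(s_n)$, and case (b) or (c) applies if $s_n$ is negligible against it. Exchanging $Z$ and $X$ in the last two rows gives the results for $(l_1,l_2)=(2,0)$, including their formula (23).

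Condition (16) also holds when $l_1=l_2=0$ and $\beta_Z=\beta_X$. Cases (a) and (d) then give Theorem 2(c) of MW, with two corrections.

- Their part (i) assumes only $r_Z=o(s_n)$, but $r_X=o(s_n)$ is needed too. This is automatic when $L_X/L_Z$ is bounded. When $L_X/L_Z\to\infty$, one can have $r_Z\ll s_n\ll r_X$, and then case (c) applies.
- Their part (ii) has $A$ in place of $A'$, which is correct when the two innovations have equal variances.

## 4. Auxiliary lemmas and proofs

*Proof of Proposition 1.* Statement (9) is Lemma 3, and (11) is Lemma 4. Lemma 5 gives (10), (12) and the consistency of $\hat f_n$.

For (13) we use Karamata's theorem: $\sum_{j\ge n}j^{-\alpha}L(j)=O(n^{1-\alpha}L(n))$ for $\alpha>1$ and positive slowly varying $L$. It gives first $\theta_j=O(j^{1/2-2\beta}L^2(j))$, and then $\sum_{j\ge n}\theta_j^2=O(n^{2-4\beta}L^4(n))$. Now apply (8), and (3) with $k=n$. ◊

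The first lemma supplies the smoothness we need.

**Lemma 1.** *Under $\mathcal H_1$ the density $p_1$ is bounded, and hence so is $f$. If infinitely many $c_i$ are nonzero, then for some $m$ the densities $p_j$, $m\le j\le\infty$, and their first three derivatives are uniformly bounded.*

*Proof of Lemma 1.* Let $D$ be a Lipschitz constant of $f_1$, and let $f_\varepsilon$ be the density of $\varepsilon_0$. Then

$$f_\varepsilon(z)\ge\int\big(f_1(z,y)-D|u|\big)_+du=f_1(z,y)^2/D.$$

By the Cauchy–Schwarz inequality, $p_1(y)\le\int\sqrt{Df_\varepsilon}\le\big(\pi D\,\mathbb E(1+\varepsilon_0^2)\big)^{1/2}$.

For $0<|h|\le1$ put $R=|h|^{-1/4}$. Use the Lipschitz bound on the disc of radius $2R$ and Chebyshev's inequality outside it:

$$\iint|f_1(z,y+h)-f_1(z,y)|\,dz\,dy\le4\pi R^2D|h|+2\mathbb P(|\xi_0|>R)\le C|h|^{1/2}.$$

For $h=\pi/\omega$ the left side is at least $2|\mathbb Ee^{i\omega\eta_0}|$. Thus $|\mathbb Ee^{i\omega\eta_0}|\le C(1+|\omega|)^{-1/2}$.

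Choose $m$ so that nine of $c_0,\dots,c_{m-1}$ are nonzero. The characteristic functions of all $p_j$ with $j\ge m$ are then bounded by $C(1+|\omega|)^{-9/2}$, and Fourier inversion gives the claim. ◊

The next lemma is the variance inequality on which the proof rests.

**Lemma 2.** *Let $U_t=u(\xi_t,\xi_{t-1},\dots)$ be square integrable, $v\in\mathbb R^2$ and $m\ge1$. Suppose that $\mathbb E_0U_j=F_j(W_{j,0})$ for $j\ge m$. Put $\delta_j=0$ for $j<m$ and*

$$\delta_j=\|F_j(W_{j,0})-F_j(W_{j,-1})-v\cdot\mathcal A_j\xi_0\|,\qquad j\ge m.$$

*Then*

$$\Big\|\sum_{t=1}^n(U_t-\mathbb EU_t-v\cdot W_t)\Big\|\le[\delta]_n+m\sqrt n\,\big(\|U_0\|+|v|\,\|W_0\|\big).$$

*Proof of Lemma 2.* Let $R_t$ be the $t$th summand, $\mathcal P_k=\mathbb E_k-\mathbb E_{k-1}$ and $\pi_j=\|\mathcal P_0R_j\|$. The $\mathcal P_k$ are mutually orthogonal projections, and $R_t=\sum_{k\le t}\mathcal P_kR_t$. By stationarity and the triangle inequality,

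$$\Big\|\sum_{t=1}^nR_t\Big\|^2=\sum_{k\le n}\Big\|\sum_{t=1}^n\mathcal P_kR_t\Big\|^2\le[\pi]_n^2 .$$

For $j<m$ use $\pi_j\le\|U_0\|+|v|\,\|W_0\|$. For $j\ge m$, note that $\mathcal P_0=\mathcal P_0\mathbb E_0$ and that $\mathcal P_0$ annihilates $\mathcal F_{-1}$-measurable variables. Hence

$$\mathcal P_0R_j=\mathcal P_0\big(F_j(W_{j,0})-F_j(W_{j,-1})-v\cdot\mathcal A_j\xi_0\big),$$

so $\pi_j\le\delta_j$. Apply (3) to the first $m$ terms. ◊

Lemmas 3 and 4 share one estimate. Since $\int_U\mathbb EB_0(y)\,dy\le\mathbb E\bar G^2(Z_0)<\infty$, condition $\mathcal H_2$ shows that $\mathbb EB_0$ is bounded on $U$, after shrinking $U$ if necessary. Put $T_t(y)=\Gamma_1(y,W_{t,t-1})$. The Cauchy–Schwarz inequality gives $T_t(y)^2\le B_t(y)\sup p_1$. Thus

$$\mathbb E_{t-1}J_t(x)=(K_b\star T_t)(x),\qquad\sup_{y\in U}\|T_t(y)\|\le C.\tag{17}$$

**Lemma 3.** *If $\mathcal H_1$–$\mathcal H_3$ and $\mathcal H_6$ hold at each $x_k$, then (9) holds.*

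*Proof of Lemma 3.* We use the martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1). It states that a sum of martingale differences $D_{n,t}$ converges in law to $N(0,V)$ if $\sum_t\mathbb E_{t-1}D_{n,t}^2\to V$ in probability and $\sum_t\mathbb E[D_{n,t}^2;|D_{n,t}|>\epsilon]\to0$ for every $\epsilon>0$.

Fix real numbers $u_1,\dots,u_l$. Put $H_t=\sqrt b\sum_ku_kJ_t(x_k)$ and $D_{n,t}=(H_t-\mathbb E_{t-1}H_t)/\sqrt n$. By (17), $\|\mathbb E_{t-1}H_t\|^2=O(b)$. For small $b$ the windows around the $x_k$ are disjoint, so by $\mathcal H_2$

$$\mathbb E_{t-1}H_t^2=\sum_ku_k^2\int K^2(s)B_t(x_k+bs)\,ds\ \longrightarrow\ \sum_ku_k^2B_t(x_k)\int K^2$$

in $\mathcal L^1$, uniformly in $t$. The ergodic theorem gives $\sum_t\mathbb E_{t-1}D_{n,t}^2\to\sum_ku_k^2\sigma^2(x_k)$ in $\mathcal L^1$. Furthermore,

$$\sum_t\mathbb E[D_{n,t}^2;|D_{n,t}|>2\epsilon]\le4\mathbb E[H_0^2;|H_0|>\epsilon\sqrt n]+4\|\mathbb E_{-1}H_0\|^2.$$

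As $K$ is bounded, the right side tends to zero if (7) holds at each $x_k$. By the Cramér–Wold device, it remains to prove (7) when $c_i\ne0$ for some $i\ge1$.

Write $(Z',X')=W_{0,-1}$. Then $X'$ has a conditional density $q(\cdot\mid Z')$. Indeed, if $a_i\ne0$, the summand $\mathcal A_i\xi_{-i}$ has a density in the plane. If $a_i=0$, then $c_i\eta_{-i}$ has a density and is independent of all the other summands of $W_{0,-1}$.

Let $S=\{q(X'\mid Z')\le R\}\in\mathcal F_{-1}$. The pair $(\xi_0,Z')$ determines $Z_0$. Given this pair, the event $S\cap\{|X_0-x|\le b\}$ has probability at most $2Rb$. Splitting according to $S$, we bound the left side of (7) by

$$2R\,\mathbb E\big[\bar G^2(Z_0);\bar G(Z_0)>\epsilon\sqrt{nb}\,\big]+\int_{-1}^1\mathbb E[B_0(x+bs);S^c]\,ds.$$

By $\mathcal H_3$ and $\mathcal H_2$ this converges to $2\mathbb E[B_0(x);S^c]$, which tends to zero as $R\to\infty$. ◊

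**Lemma 4.** *Under $\mathcal H_1$–$\mathcal H_4$, $\ \|N_n(x)-(K_b\star I)(x)\cdot\bar W_n\|\le C\,\Xi_n/n$ for large $n$.*

*Proof of Lemma 4.* Fix $y\in U$, and take $m$ such that $\mathcal H_4$ holds for $j\ge m$. Apply Lemma 2 with $U_t=T_t(y)$, $F_j=\Gamma_j(y,\cdot)$ and $v=I(y)$.

Since $\nabla f_\infty=\mathbb E\nabla f_j(\cdot-W_{j,0})$, we have $I(y)=\mathbb E\Gamma_j'(y,W_{j,0})$. Using (5) twice,

$$\|\Gamma_j'(y,W_{j,-1})-I(y)\|\le\|\Gamma_j'(y,W_{j,-1})-\Gamma_j'(y,0)\|+\|\Gamma_j'(y,W_{j,0})-\Gamma_j'(y,0)\|\le C\sqrt{A_j}.$$

Now (6) and the independence of $\xi_0$ and $W_{j,-1}$ give

$$\delta_j\le C|\mathcal A_j|^2+C|\mathcal A_j|\sqrt{A_j}\le C\theta_j.$$

Also, $\mathbb ET_t(y)=\int G(z,y)f_\infty(z,y)\,dz=0$ for almost every $y$. For such $y$, Lemma 2, (8) and (17) yield $\|\sum_t(T_t(y)-I(y)\cdot W_t)\|\le C\,\Xi_n$. Integrate against $K_b(x-y)\,dy$ and use Minkowski's inequality. ◊

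*Remark.* Boundedness of $I$ can be dropped from Theorem 1. For a fixed $j\ge m$, the proof of Lemma 2 gives $\|I(y)\cdot\mathcal A_j\xi_0\|\le\delta_j+\|T_j(y)\|\le C$. The covariance matrix of $\xi_0$ is nonsingular, so $I_1$ is bounded if $a_j\ne0$ for some $j\ge m$. Otherwise $I_1$ does not enter any $\delta_j$, and we may replace it by zero. The same applies to $I_2$.

**Lemma 5.** *Under $\mathcal H_1$ and $\mathcal H_5$, statements (10) and (12) hold, and $\hat f_n(x)\to f(x)$ in probability.*

*Proof of Lemma 5.* Let $\varphi$ be differentiable at $x$. Expanding $g$ at $x$ and using $\int uK(u)\,du=0$, we obtain

$$\begin{aligned}b^{-2}\int\big(g(y)-g(x)\big)K_b(x-y)\varphi(y)\,dy={}&g'(x)\int uK(u)\frac{\varphi(x+bu)-\varphi(x)}b\,du\\&+\frac12\int\big(g''(x)+o(1)\big)u^2K(u)\varphi(x+bu)\,du,\end{aligned}$$

where the $o(1)$ is uniform in $u$ and does not depend on $\varphi$. The right side tends to $\mu_2(g'\varphi'+g''\varphi/2)(x)$. Taking $\varphi=f$ proves (10). Subtracting the contribution of $g_n(x)-g(x)$, we get

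$$\Big|\int\psi\varphi\Big|\le Cb^2\big(\sup|\varphi|+\sup|\varphi'|\big),\qquad v_n:=-\int\psi f'=\big(C_1(x)+o(1)\big)b^2.\tag{18}$$

Apply Lemma 2 with $U_t=\psi(X_t)$ and $v=(0,v_n)$. Here $\mathbb EU_t=0$ and $\|U_0\|^2=O(b)$. The function $F_j$ depends only on the second coordinate:

$$F_j(w)=\int\psi(y)p_j(y-w)\,dy.$$

If only finitely many $c_i$ are nonzero, choose $m$ beyond them; then all $\delta_j$ vanish. Otherwise take $m$ from Lemma 1. By (18), $|F_j'|+|F_j''|\le Cb^2$. Since $f'=\mathbb Ep_j'(\cdot-X_{j,0})$, we also have $v_n=\mathbb EF_j'(X_{j,0})$. Therefore

$$|F_j'(w)-v_n|\le Cb^2\min\big(1,|w|+\|X_{j,0}\|\big),$$

and the mean value theorem gives

$$\delta_j\le Cb^2|c_j|e_j,\qquad e_j=\big\|\eta_0\min\big(1,|X_{j,-1}|+|c_j\eta_0|+\|X_{j,0}\|\big)\big\|.$$

The numbers $e_j$ do not depend on $n$, and they tend to zero by dominated convergence. In both cases, Lemma 2 and (4) yield

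$$\|P_n(x)-v_n\bar X_n\|\le\epsilon\,b^2\bar\sigma_n/n+C_\epsilon\sqrt{b/n}\qquad\text{for every }\epsilon>0.$$

Since $\sqrt{b/n}=o(s_n)$ and $\|\bar X_n\|\le C\bar\sigma_n/n$, (12) follows from (18).

Finally, apply Lemma 2 with $K_b(x-\cdot)$ in place of $\psi$, the same $m$, and $v=0$. Now $\|U_0\|^2=O(1/b)$, and Lemma 1 gives $\delta_j\le C|c_j|$. Thus

$$\|\hat f_n(x)-\mathbb E\hat f_n(x)\|\le C(\bar\sigma_n/n+s_n)\to0,$$

while $\mathbb E\hat f_n(x)\to f(x)$ by continuity. ◊

*Proof of Theorem 2.* By (13) and (16),

$$\Xi_n/n=O\big(n^{-1/2}+n^{1-2\beta+\epsilon/2}\big)=o(r_n).$$

The $c_j$ are eventually of one sign, so $\bar\sigma_n=O(\sigma_{n,X})$. At each $x=x_k$, the quantity $b^{-l_i}(K_b\star I_i)(x)$ tends to $I_i(x)$ if $l_i=0$, and to $\mu_2I_i''(x)/2$ if $l_i=2$. Hence (2) and Proposition 1 give

$$\hat f_n(x)\big(\hat g_n(x)-g_n(x)\big)=M_n(x)+\lambda_1(x)b^{l_1}\bar Z_n+\lambda_2(x)b^{l_2}\bar X_n+o_P(r_n).\tag{19}$$

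The three terms on the right are $O_P(s_n)$, $O_P(r_Z)$ and $O_P(r_X)$. Case (a) now follows from (9).

Put $w_{n,k}=\sum_{t=1}^na_{t-k}$, so that $n\bar Z_n=\sum_kw_{n,k}\varepsilon_k$ and $\sum_kw_{n,k}^2=[a]_n^2$. By the Cauchy–Schwarz inequality and (15), $\max_k|w_{n,k}|\le C\sqrt n=o([a]_n)$. Lindeberg's theorem therefore gives

$$[a]_n^{-1}\sum_kw_{n,k}\xi_k\Longrightarrow N\big(0,\operatorname{Cov}\xi_0\big).\tag{20}$$

The first coordinate of (20) proves (b). The same argument with $c$ in place of $a$ proves (c).

In case (d) we have $c_j-Aa_j=o(|a_j|)$. The $a_j$ are eventually of one sign, so (4) and (15) give $[c-Aa]_n=o([a]_n)$. Hence $r_X/r_Z\to|A'|$, and

$$n\bar X_n=A\sum_kw_{n,k}\eta_k+o_P([a]_n).$$

Thus (d) follows from (19) and (20). The last assertion of the theorem follows from (10). ◊
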